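\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle #1, #2\right\rangle}
\DeclareMathOperator{\Rcov}{Rcov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inj}{inj}

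\title{The Riemannian cross-covariance characterises independence for generic metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Riemannian cross-covariance of two manifold-valued random variables is the cross-covariance of their logarithms at a common reference point.
In Euclidean space it does not depend on that point and detects only linear dependence.
We prove that the situation is different for a generic metric on any compact manifold of dimension at least two: random variables supported in a convex ball are independent if and only if their cross-covariance vanishes near one point of the ball, or merely to infinite order at that point.
One residual set of metrics works for all distributions and all reference points.
The scalar Riemannian covariance detects exactly the part of the dependence that is symmetric in the two variables.
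As consequences, the Taylor series at one point of the two Fr\'echet functions and of the cross-covariance determine the joint law, and the sample cross-covariance gives a test of independence that is consistent against all alternatives in the ball.
Counterexamples on round spheres and on $SO(3)$ show that the theorem cannot hold for every metric.
\end{abstract}

{\small\noindent\textbf{Keywords:} Geometric statistics, Riemannian covariance, Independence, Fr\'echet function, Generic metrics, Support theorems.}

\section{Introduction}

Measures of dependence for manifold-valued data fall into two groups.
Those in the first group aim to vanish only under independence.
They include the distance covariance (\cite{szekely}, \cite{lyons13}) and the Ball covariance (\cite{pan}), which are non-negative and so do not describe the direction of an association.
The distance covariance also requires a metric of strong negative type.
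Open hemispheres have this property (\cite{lyons20}), but compact manifolds that are not simply connected do not (\cite{hjorth}, \cite{venet}).

Measures in the second group are covariances of tangent vectors, in the tradition of \cite{pennec}; see also \cite{shao}.
For random variables $X$ and $Y$ on a Riemannian manifold $M$ and a reference point $p$, \cite{ap} introduced
\begin{equation}\label{eq:def}
\begin{split}
\Sigma_p(X,Y)&=E\left[\log_pX\,(\log_pY)^T\right]-E[\log_pX]\,E[\log_pY]^T,\\
\Rcov_p(X,Y)&=\tr\Sigma_p(X,Y).
\end{split}
\end{equation}
These quantities are signed and easy to estimate, and they were proposed as analogues of linear dependence.
Their paper closes by asking how the covariance depends on $p$, and whether its variation over the manifold carries information about the relation between $X$ and $Y$.
More recently, \cite{soto} showed that curvature makes $\Rcov_p$ vary with $p$, and removed this variation by parallel transport from the Fr\'echet means.
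Both covariances vanish for independent variables. Neither work gives a converse.

We show that, for a typical metric, the variation with $p$ contains all of the dependence.
Let $M$ be compact, of dimension $n\ge2$.
There is a residual, hence dense, set of smooth metrics on $M$ such that, for all $X$ and $Y$ supported in a convex ball and every point $p$ of that ball,
\begin{equation*}
X\text{ and }Y\text{ are independent}\quad\Longleftrightarrow\quad \Sigma_q(X,Y)=0\text{ for all }q\text{ near }p.
\end{equation*}
It is even enough that $\Sigma(X,Y)$ vanish to infinite order at $p$.
One may take for $p$ either of the points recommended by \cite{ap}, namely a common Fr\'echet mean or the midpoint of the two means.
Support in a convex ball is the usual condition for these means to be well defined, and we assume nothing else about the distributions.

A count of variables suggests that this should be false, since the joint law lives on a space of dimension $2n$ and $q$ has only $n$ coordinates.
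On round spheres and on $SO(3)$ that count does produce counterexamples, as we prove below.
The difficulty is that $X$ and $Y$ are observed from the \emph{same} point.
The standard argument for the distance covariance takes products of two functions from a measure-determining family, chosen separately for $X$ and for $Y$, and no such products are available in \eqref{eq:def}.

The closest earlier results known to us concern a single random variable.
\cite{balov} studied the field $q\mapsto E[\log_qX(\log_qX)^T]$ and recovered distributions on a given finite set from it, under a rank hypothesis.
In Euclidean space, \cite{diaz} recovered a distribution from a Fr\'echet function with a Gaussian weight.
Our theorem implies that, for generic metrics, the Taylor series of the ordinary Fr\'echet function at one point determines any distribution supported in a convex ball.

The main step of the proof is to give the metric a weak singularity along a hypersurface close to the reference point.
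Geodesics are refracted there by an amount that depends on their direction, as in Snell's law.
Iterating this effect, we recover from the cross-covariance a weighted joint distribution of the directions in which $X$ and $Y$ are seen.
We then invert the resulting transform by considering the pair of points that subtends the largest angle.
This last step uses a theorem of \cite{mst}, which develops the approach to support theorems of \cite{bq}.
The idea of passing from analytic metrics to generic ones is familiar from \cite{su} and \cite{fsu}.

Section 2 collects the background material.
Section 3 treats the covariance as a function of the reference point.
Section 4 contains the main result, Theorem \ref{thm:main}, and its proof.
Section 5 gives the test of independence and the counterexamples, and Section 6 discusses what remains open.

\section{Geometric and analytic background}

Throughout, $M$ is a compact connected smooth manifold without boundary, of dimension $n\ge2$.
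Unless it is a probability law, a measure is a finite signed Borel measure, and we write $\nu[F]=\int F\,d\nu$.

\subsection{Riemannian manifolds}

Let $\MM$ be the space of smooth metrics on $M$ with the $C^\infty$ topology, and let $\MM^3$ be the space of $C^3$ metrics with the $C^3$ topology.
We fix a real-analytic structure on $M$ (\cite{whitney}).
Analytic metrics are dense in $\MM$, by the embedding theorem of \cite{morrey} and polynomial approximation.

A pair $(q,x)$ is called \emph{regular} if $q$ and $x$ are joined by a unique minimising geodesic and are not conjugate along it.
Equivalently, $x$ is not in the cut locus of $q$.
The initial velocity of this geodesic, parametrised on $[0,1]$, is $\log_qx$.
The following facts are standard.

\begin{lemma}\label{lem:stability}
The set of $(g,q,x)\in\MM^3\times M\times M$ such that $(q,x)$ is regular for $g$ is open, and $\log^g_qx$ is continuous on it.
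For fixed $g$, the vectors $\log_qx$ of regular pairs form an open subset of $TM$.
If $g$ is smooth or analytic, then so is $(q,x)\mapsto\log_qx$ on regular pairs.
Its derivatives are jointly continuous in $(g,q,x)$ for $g\in\MM$.
\end{lemma}
\begin{proof}
See Appendix \ref{sec:appendix}.
\end{proof}

For a smooth metric and a regular pair with $x\ne q$, put
\begin{equation*}
\theta_q(x)=-\frac{\log_qx}{d(q,x)}.
\end{equation*}
This unit vector is the gradient of $d(\cdot,x)$ at $q$.
Its covariant derivative with respect to $q$ is the Hessian $H_q(x)$, a symmetric operator on $T_qM$ with $H_q(x)\theta_q(x)=0$.

\begin{lemma}\label{lem:hessian}
Let $v\in T_qM$ be a unit vector and let $\xi\ne0$ be orthogonal to $v$.
Then $r\mapsto\inprod{H_q(\exp_q(-rv))\xi}{\xi}$ has a strictly negative derivative for $r$ strictly between $0$ and the cut distance in the direction $-v$.
\end{lemma}
\begin{proof}
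See Appendix \ref{sec:appendix}.
\end{proof}

\subsection{Generic metrics}\label{sec:generic}

Let $\cA\subset\MM$ be open.
A subset of $\cA$ is \emph{residual} if it contains a countable intersection of open dense subsets of $\cA$.
Such a set is dense in $\cA$, by Baire's theorem.
A property holds for \emph{generic} $g\in\cA$ if it holds on a residual subset.

If $\mathcal O$ is open and dense in $\cA$, then $\mathcal O\cup(\MM\setminus\overline{\cA})$ is open and dense in $\MM$.
Hence countably many generic statements, on open sets $\cA_1,\cA_2,\dots$, can be combined.
There is one residual subset of $\MM$ whose elements satisfy the $i$th statement whenever they lie in $\cA_i$.

\subsection{Analytic double fibration transforms}

Let $\cP$ and $\cN$ be oriented analytic manifolds, and let $\cZ\subset\cP\times\cN$ be an oriented embedded analytic submanifold.
Assume that the projections of $\cZ$ to $\cP$ and to $\cN$ are submersions and that
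\begin{equation}\label{eq:dims}
\dim\cP+\dim\cN>\dim\cZ>\dim\cP\ge\dim\cN.
\end{equation}
Fix analytic volume forms on the three manifolds and a nowhere vanishing analytic function $\kappa$ on $\cP\times\cN$.
The associated transform $R$ integrates $\kappa f$ over the fibres of $\cZ\to\cP$, so that
\begin{equation*}
\int_{\cP}b\,Rf=\int_{\cZ}b(z)\,\kappa(z,u)\,f(u)
\end{equation*}
for test functions $b$ and $f$.
It extends to compactly supported distributions $f$.

Let $C$ be the set of $(z,\zeta,u,\eta)$ such that $(z,u)\in\cZ$ and $(\zeta,-\eta)$ is a nonzero covector conormal to $\cZ$ there.
Put $\pi_L(z,\zeta,u,\eta)=(z,\zeta)$.
The \emph{Bolker condition} holds at a point of $C$ if $d\pi_L$ is injective there and no other point of $C$ has the same image under $\pi_L$.

\begin{theorem}[\cite{mst}, Theorem 1.3]\label{thm:mst}
Suppose that the Bolker condition holds at $(z,\zeta,u,\eta)\in C$.
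Let $f$ be a compactly supported distribution on $\cN$ which, near $u$, vanishes on one side of a $C^2$ hypersurface through $u$ with conormal $\eta$.
If $Rf=0$ near $z$, then $f=0$ near $u$.
\end{theorem}

\section{Riemannian covariance as a function of the reference point}

\subsection{Domain of the covariance}

\begin{definition}
For a non-empty compact set $S\subset M$, let $\cD(S)$ be the open set of points $q$ such that $(q,x)$ is regular for all $x\in S$.
A point $q\in\cD(S)$ is a \emph{viewpoint} of $S$ if some $v\in T_qM$ satisfies $\inprod{v}{\log_qx}>0$ for all $x\in S$.
We write $\cD_0(S)$ for the union of the connected components of $\cD(S)$ that contain a viewpoint.
\end{definition}

When $S$ is the union of the supports of $X$ and $Y$, the set $\cD(S)$ contains the domain of comparison of \cite{ap}.
Our results hold at every point of $\cD_0(S)$.
Such a point need not be a viewpoint, and it may lie in the middle of the data.

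We call an open ball $\cB=\cB_o(r)$ \emph{convex} if $r\le\inj(M)/2$, the minimising geodesic between any two of its points stays in it, and $d^2(o,\cdot)$ is convex on it.
This is the case whenever $r<\frac12\min\{\inj(M),\pi/\sqrt{c}\}$, where $c>0$ is an upper bound for the sectional curvature.
That is the familiar condition for a unique Fr\'echet mean; see \cite{afsari}.

\begin{proposition}\label{prop:convex}
If a non-empty compact set $S$ lies in a convex ball $\cB$, then $\cB\subset\cD_0(S)$.
\end{proposition}
\begin{proof}
See Appendix \ref{sec:appendix}.
\end{proof}

For a measure $\nu$ on $S\times S$, define the smooth tensor field
\begin{equation*}
\Sigma_q(\nu)=\int\log_qx\otimes\log_qy\;d\nu(x,y),\qquad q\in\cD(S).
\end{equation*}
Its trace is $\int\inprod{\log_qx}{\log_qy}d\nu$.
With $\nu=P_{(X,Y)}-P_X\otimes P_Y$ we recover \eqref{eq:def}, and both marginals of this measure are zero.
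We write $\nu^T$ for the image of $\nu$ under $(x,y)\mapsto(y,x)$.

\subsection{The covariance in coordinates}

Fix a finite analytic atlas.
The letters $U$, $K$ and $W$ will range over three countable families:
\begin{itemize}
\item $U$ is a coordinate ball with rational centre and radius, with closure contained in its chart. We identify it with a ball of $\RR^n$.
\item $K$ is a finite union of closures of such balls.
\item $W$ is an open ball of $\RR^n$ with rational centre and radius. Its elements are regarded as covectors.
\end{itemize}
Let $\cA(K,U)$ be the set of $g\in\MM$ for which all pairs in $\overline U\times K$ are regular.
Write $G_q$ for the inverse of the matrix of $g$ at $q$, and $G(\alpha,\beta)=\alpha^TG\beta$.
The covector
\begin{equation*}
\alpha_q(x)=-G_q^{-1}\log_qx
\end{equation*}
is the final momentum of the minimising geodesic from $x$ to $q$, parametrised on $[0,1]$.
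To a function $\Phi(G,\alpha,\beta)$ we associate the elements $\Phi_q=\Phi^g_q$ of $C(K\times K)$ given by
\begin{equation*}
\Phi^g_q(x,y)=\Phi\big(G_q,\alpha_q(x),\alpha_q(y)\big).
\end{equation*}
We call $\alpha_i\beta_j$ ($1\le i,j\le n$) and $G(\alpha,\beta)$ the \emph{basic functions}.
For these, the numbers $\nu[\Phi_q]$ are the covariant components of $\Sigma_q(\nu)$ and its trace.

A metric $g\in\MM^3$ is \emph{admissible} for $(K,U,W)$ if all pairs in $\overline U\times K$ are regular and
\begin{equation}\label{eq:admissible}
G_q(\alpha_q(x),\omega)>0\qquad\text{for all }q\in\overline U,\ x\in K,\ \omega\in\overline W.
\end{equation}
This forces $K\cap\overline U=\emptyset$.
By Lemma \ref{lem:stability}, admissibility is an open condition in $\MM^3$.
We write $\cA(K,U,W)$ for the set of smooth admissible metrics.
Both $\cA(K,U)$ and $\cA(K,U,W)$ are open in $\MM$.

Let $E_W$ be the open set of triples $(G,\alpha,\beta)$ with $G$ positive definite and with $G(\alpha,\omega)>0$ and $G(\beta,\omega)>0$ for all $\omega\in\overline W$.
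For $\omega\in W$, define a vector field on $E_W$ by
\begin{equation}\label{eq:L}
L_\omega=\frac{G(\alpha,\alpha)}{G(\alpha,\omega)}\,\omega\cdot\partial_\alpha
+\frac{G(\beta,\beta)}{G(\beta,\omega)}\,\omega\cdot\partial_\beta-2\,G\cdot\partial_G,
\end{equation}
where $G\cdot\partial_G$ generates the dilations of $G$.

Finally, let $\cH$ be the space of continuous functions $\Psi(\alpha,\beta)$ on $(\RR^n\setminus\{0\})^2$ that are positively homogeneous of degree one in each variable and vanish when $\alpha$ is a positive multiple of $\beta$.

\section{Independence results}

The main theorem rests on four lemmas.
In each of them the generic set of metrics does not depend on the measure $\nu$.
The first says that generic metrics inherit unique continuation from analytic ones.

\begin{lemma}\label{lem:continuation}
Let $\Phi$ be a basic function.
For generic $g\in\cA(K,U)$, the following holds for every measure $\nu$ on $K\times K$.
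If all derivatives of positive order of $q\mapsto\nu[\Phi_q]$ vanish at some point of $U$, then this function is constant on $U$.
\end{lemma}

\begin{proof}
Let $J_p(g)\subset C(K\times K)$ be the linear span of the derivatives of positive order of $q\mapsto\Phi_q^g$ at $p$.
For $q,q'\in U$ and $m\in\mathbb N$, consider the set of $g\in\cA(K,U)$ such that
\begin{equation*}
\dist\big(\Phi^g_q-\Phi^g_{q'},\,J_p(g)\big)<1/m\qquad\text{for all }p\in\overline U.
\end{equation*}
If a finite linear combination of derivatives achieves this inequality at $(g,p)$, then by Lemma \ref{lem:stability} the same coefficients achieve it at all nearby pairs.
Since $\overline U$ is compact, the set is open.

Suppose that $g$ is analytic.
For every $\nu$, the function $q\mapsto\nu[\Phi_q]$ is then analytic on a connected neighbourhood of $\overline U$.
So a measure that annihilates $J_p(g)$ also annihilates $\Phi_q-\Phi_{q'}$, and the distance above is zero by the Hahn--Banach theorem.
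The set is therefore dense.

Intersect these sets over all $m$ and all rational $q,q'$.
For $g$ in the intersection and $\nu$ as in the statement, $\nu[\Phi_q]$ takes one value at all rational points, and hence on $U$.
\end{proof}

The second lemma produces new identities from the vanishing of the covariance.

\begin{lemma}\label{lem:refraction}
Let $\Phi\in C^\infty(E_W)$ and $\omega\in W$.
For generic $g\in\cA(K,U,W)$, the following holds for every measure $\nu$ on $K\times K$.
If $q\mapsto\nu[\Phi_q]$ is constant on $U$, then $\nu[(L_\omega\Phi)_q]=0$ for all $q\in U$.
\end{lemma}

\begin{proof}
For an admissible $g\in\MM^3$, let $V(g)$ be the closed linear span in $C(K\times K)$ of the differences $\Phi^g_q-\Phi^g_{q'}$ with $q,q'\in U$.
Fix $q_0\in U$ and put
\begin{equation*}
\Delta(g)=\dist\big((L_\omega\Phi)^g_{q_0},\,V(g)\big).
\end{equation*}
By Lemma \ref{lem:stability}, $\Delta$ is an infimum of continuous functions, so $\{\Delta<1/m\}$ is open in $\MM^3$.

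We will prove the following claim: \emph{for every $g\in\cA(K,U,W)$ and every integer $k\ge4$, there are admissible $C^{k-1}$ metrics $g_\eps$ with $\Delta(g_\eps)=0$ that tend to $g$ in $C^{k-1}$.}
Smooth metrics sufficiently close to $g_\eps$ in $C^{k-1}$ then satisfy $\Delta<1/m$.
As $k$ is arbitrary, the smooth metrics with $\Delta<1/m$ form an open dense subset of $\cA(K,U,W)$.
Intersecting over $m$ and over rational $q_0$, and using continuity in $q$, gives the lemma.

\medskip\noindent\emph{Step 1: the perturbation.}
Put $t(q)=\omega\cdot(q-q_0)$.
By \eqref{eq:admissible}, $t$ initially decreases along every minimising geodesic from a point of $U$ to a point of $K$, at a rate bounded away from zero.
Choose $\delta>0$ such that $\cB_{q_0}(3\delta)\subset U$ and such that, for starting points in $\cB_{q_0}(\delta)$, the rate stays bounded away from zero during the first $2\delta$ units of length.
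After that stretch the geodesic remains outside $\cB_{q_0}(\delta)$, because it is minimising.

Let $\chi\ge0$ be smooth, supported in $\cB_{q_0}(\delta)$ and equal to $1$ near $q_0$.
With $t_+=\max(t,0)$, set
\begin{equation*}
g_\eps=(1+\eps\chi\,t_+^k)\,g.
\end{equation*}
These metrics are $C^{k-1}$ and tend to $g$ in $C^{k-1}$ as $\eps\to0$.
Fix $\eps>0$ small enough that $g_\eps$ is admissible.
Choose a vector $e$ with $\omega\cdot e=1$, and let $q_\tau=q_0+\tau e$.

For small $\tau\le0$, the $g$-minimising geodesic from $q_\tau$ to $x\in K$ stays in the set where $g_\eps=g$.
Since $g_\eps\ge g$, it is also minimising for $g_\eps$.
Thus
\begin{equation}\label{eq:left}
\Phi^{g_\eps}_{q_\tau}=\Phi^g_{q_\tau}\quad\text{for small }\tau\le0,
\qquad (L_\omega\Phi)^{g_\eps}_{q_0}=(L_\omega\Phi)^g_{q_0}.
\end{equation}

\medskip\noindent\emph{Step 2: refraction.}
Write $\alpha=\alpha^g_{q_0}(x)$ and $G=G_{q_0}$.
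We show that, as $\tau\downarrow0$ and uniformly in $x\in K$,
\begin{equation}\label{eq:snell}
\alpha^{g_\eps}_{q_\tau}(x)-\alpha^g_{q_\tau}(x)
=\frac{\eps\tau^k}{2}\,\frac{G(\alpha,\alpha)}{G(\alpha,\omega)}\,\omega+o(\tau^k).
\end{equation}
Let $(z(s),\xi(s))$, $0\le s\le1$, be the position and momentum of the $g_\eps$-minimising geodesic from $x$ to $q_\tau$.
By Lemma \ref{lem:stability} and Step 1, this curve converges in $C^1$, uniformly in $x$, to the $g$-minimising geodesic from $x$ to $q_0$.
By the choice of $\delta$, it meets $\{\chi t_+>0\}$ exactly during a final interval $(s_0,1]$, with $1-s_0=O(\tau)$.
On this interval $\chi=1$ and $t$ increases from $0$ to $\tau$.

Let $(\bar z,\bar\xi)$ be the $g$-geodesic on $[0,1]$ that agrees with $(z,\xi)$ on $[0,s_0]$.
On $[s_0,1]$ the two Hamiltonians are $\frac12(1+\eps t^k)^{-1}G_z(\xi,\xi)$ and $\frac12G_z(\xi,\xi)$.
Their Hamiltonian vector fields differ by $O(\tau^k)$ in the position component, and by
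\begin{equation*}
\tfrac12\eps k\,t^{k-1}G_z(\xi,\xi)\,\omega+O(\tau^k)
\end{equation*}
in the momentum component.
Gronwall's inequality gives $|z-\bar z|+|\xi-\bar\xi|=O(\tau^k)$ on $[s_0,1]$.
Inserting this bound in the equations and integrating once more, we obtain
\begin{align*}
z(1)-\bar z(1)&=O(\tau^{k+1}),\\
\xi(1)-\bar\xi(1)&=\frac\eps2\left(\int_{s_0}^1k\,t^{k-1}G_z(\xi,\xi)\,ds\right)\omega+O(\tau^{k+1}).
\end{align*}
On $[s_0,1]$ we have $dt/ds=G(\alpha,\omega)+o(1)$ and $G_z(\xi,\xi)=G(\alpha,\alpha)+o(1)$.
The integral therefore equals $\tau^kG(\alpha,\alpha)/G(\alpha,\omega)+o(\tau^k)$.

The initial velocity of $\bar z$ tends to $\log^g_xq_0$.
By the openness in $TM$ stated in Lemma \ref{lem:stability}, $\bar z$ is $g$-minimising for small $\tau$, uniformly in $x$.
Hence
\begin{equation*}
\bar\xi(1)=\alpha^g_{\bar z(1)}(x)=\alpha^g_{q_\tau}(x)+O(\tau^{k+1}).
\end{equation*}
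Since $\xi(1)=\alpha^{g_\eps}_{q_\tau}(x)$, this proves \eqref{eq:snell}.

\medskip\noindent\emph{Step 3: isolating the singular term.}
At $q_\tau$, for small $\tau>0$, the inverse matrix of $g_\eps$ is $(1+\eps\tau^k)^{-1}G_{q_\tau}$.
Together with \eqref{eq:snell} and \eqref{eq:L}, this gives
\begin{equation}\label{eq:right}
\Phi^{g_\eps}_{q_\tau}=\Phi^g_{q_\tau}+\frac{\eps\tau^k}{2}(L_\omega\Phi)^g_{q_0}+o(\tau^k)
\end{equation}
in $C(K\times K)$, as $\tau\downarrow0$.

The curve $\tau\mapsto\Phi^g_{q_\tau}-\Phi^g_{q_0}$ is smooth in $C(K\times K)$.
By \eqref{eq:left}, it lies in the closed subspace $V(g_\eps)$ for small $\tau\le0$.
All its derivatives at $0$ therefore lie in $V(g_\eps)$, and so does its Taylor polynomial $T(\tau)$ of degree $k$.
By \eqref{eq:right}, the elements
\begin{equation*}
\tau^{-k}\big(\Phi^{g_\eps}_{q_\tau}-\Phi^{g_\eps}_{q_0}-T(\tau)\big)
\end{equation*}
of $V(g_\eps)$ converge to $\frac\eps2(L_\omega\Phi)^g_{q_0}$ as $\tau\downarrow0$.
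In view of \eqref{eq:left}, this means that $\Delta(g_\eps)=0$.
\end{proof}

Four applications of Lemma \ref{lem:refraction} are enough to separate the directions of the two variables.

\begin{lemma}\label{lem:directions}
For generic $g\in\cA(K,U,W)$, the following hold for every measure $\nu$ on $K\times K$.
\begin{enumerate}
\item[(a)] If $\Sigma(\nu)=0$ on $U$, then $\nu[\Psi_q]=0$ for all $\Psi\in\cH$ and $q\in U$.
\item[(b)] If $\tr\Sigma(\nu)$ is constant on $U$, then $(\nu+\nu^T)[\Psi_q]=0$ for all $\Psi\in\cH$ and $q\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $g$ for which Lemma \ref{lem:refraction} holds for all rational $\omega\in W$ and all functions $L_{\omega_1}\cdots L_{\omega_l}\Phi$, with $\Phi$ basic, $0\le l\le3$ and $\omega_i\in W$ rational.
These are countably many conditions.
Let $\Phi$ be any $\alpha_i\beta_j$ in case (a), and $G(\alpha,\beta)$ in case (b).
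By induction, and then by continuity in the $\omega_i$,
\begin{equation}\label{eq:words}
\nu\big[(L_{\omega_1}L_{\omega_2}L_{\omega_3}L_{\omega_4}\Phi)_q\big]=0
\qquad\text{for all }q\in U,\ \omega_1,\dots,\omega_4\in W.
\end{equation}

Fix $q\in U$ and $\omega_0\in W$.
By multilinearity we may replace each $L_{\omega_i}$ in \eqref{eq:words} by $L_{\omega_i}-L_{\omega_0}$.
These fields involve no derivative in $G$, so we fix $G=G_q$ and use coordinates on covectors that are orthonormal for it.

Let $\Lambda$ be the open set of $v\in\mathbb S^{n-1}$ with $\inprod v\omega>0$ for all $\omega\in\overline W$.
Let $\rho$ be the image of the measure $|\alpha_q(x)|\,|\alpha_q(y)|\,d\nu(x,y)$ under
\begin{equation*}
(x,y)\mapsto(v,w)=\left(\frac{\alpha_q(x)}{|\alpha_q(x)|},\frac{\alpha_q(y)}{|\alpha_q(y)|}\right).
\end{equation*}
It has compact support in $\Lambda\times\Lambda$, and $\nu[\Psi_q]=\rho[\Psi]$ for $\Psi\in\cH$.
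It suffices to show that $\rho$ in case (a), and $\rho+\rho^T$ in case (b), vanishes off the diagonal.

For $a\in C^\infty(\Lambda)$, let $D_a$ denote differentiation along the spherical gradient $\nabla a$.
On functions of $(v,w)$, let $\mathbf D_a$ be the sum of $D_a$ in $v$ and $D_a$ in $w$.
Put
\begin{equation*}
a_\omega(\alpha)=\log\inprod\alpha\omega-\log\inprod\alpha{\omega_0}.
\end{equation*}
This function is homogeneous of degree zero, and the $\alpha$-component of $L_\omega-L_{\omega_0}$ is $|\alpha|^2$ times its Euclidean gradient.
The same holds for $\beta$.
Hence $L_\omega-L_{\omega_0}$ sends $|\alpha||\beta|f(v,w)$ to $|\alpha||\beta|\,\mathbf D_{a_\omega}f(v,w)$.
Taking $f(v,w)=vw^T$ in case (a) and $f(v,w)=\inprod vw$ in case (b), we get
\begin{equation}\label{eq:sphere}
\int\mathbf D_{a_1}\mathbf D_{a_2}\mathbf D_{a_3}\mathbf D_{a_4}f\,d\rho=0
\end{equation}
whenever each $a_i$ is of the form $a_\omega$.

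The derivatives of $a_\omega$ with respect to $\omega$ at $\omega_0$ are nonzero multiples of the monomials of positive degree in the coordinates of $v/\inprod v{\omega_0}$.
The map $v\mapsto v/\inprod v{\omega_0}$ is a diffeomorphism of $\Lambda$ onto an open subset of an affine hyperplane.
So the $a_\omega$ and the constants span a dense subspace of $C^\infty(\Lambda)$, for locally uniform convergence of all derivatives.
The left side of \eqref{eq:sphere} is linear and continuous in each $a_i$, and it vanishes if some $a_i$ is constant.
Therefore \eqref{eq:sphere} holds for all $a_1,\dots,a_4\in C^\infty(\Lambda)$.

Let $O,O'\subset\Lambda$ be disjoint coordinate patches.
Take $a_1,a_2\in C_c^\infty(O)$ and $a_3,a_4\in C_c^\infty(O')$, and let $\iota\colon\Lambda\to\RR^n$ be the inclusion.
In the expansion of \eqref{eq:sphere}, a term vanishes if derivatives supported in $O$ and in $O'$ act on the same variable.
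With $A=D_{a_1}D_{a_2}\iota$ and $B=D_{a_3}D_{a_4}\iota$, what remains in case (a) is
\begin{equation}\label{eq:AB}
\int\big(A(v)B(w)^T+B(v)A(w)^T\big)\,d\rho(v,w)=0.
\end{equation}
In case (b) we obtain the trace of this identity.

The maps $A$ span $C_c^\infty(O;\RR^n)$.
To see this, let $\varphi\in C_c^\infty(O)$ and let $\ell$ be one of the coordinate functions of $O$.
Take $a_1=\varphi e^{-\lambda\ell}$, and take $a_2$ equal to $e^{\lambda\ell}$ near $\supp\varphi$.
Then
\begin{equation*}
A=-\lambda^3\varphi|\nabla\ell|^2\nabla\ell
+\lambda^2\big(\inprod{\nabla\varphi}{\nabla\ell}\nabla\ell-\varphi\,D_\ell\nabla\ell\big)+\lambda\,D_\varphi\nabla\ell,
\end{equation*}
where $\nabla\ell$ is differentiated as an $\RR^n$-valued function.
Each coefficient of this polynomial in $\lambda$ belongs to the span.
The cubic coefficients span all compactly supported vector fields on $O$ tangent to the sphere.
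The quadratic coefficient has normal component $\varphi|\nabla\ell|^2$, because $\inprod{D_\ell\nabla\ell}{\iota}=-|\nabla\ell|^2$, and this component is arbitrary.
The same argument applies to $B$.

By bilinearity, \eqref{eq:AB}, or its trace, thus holds for all $A\in C_c^\infty(O;\RR^n)$ and $B\in C_c^\infty(O';\RR^n)$.
In case (a), take $A=\varphi e_1$ and $B=\psi e_2$, where $e_1,e_2$ are the first two basis vectors.
The $(1,2)$ entry gives $\int\varphi(v)\psi(w)\,d\rho=0$.
In case (b), take $A=\varphi e_1$ and $B=\psi e_1$, which gives the same identity for $\rho+\rho^T$.
The sets $O\times O'$ cover the complement of the diagonal, so the proof is complete.
\end{proof}

The last lemma recovers positions from directions.

\begin{lemma}\label{lem:support}
For generic $g\in\cA(K,U,W)$, every measure $\nu$ on $K\times K$ with $\nu[\Psi_q]=0$ for all $\Psi\in\cH$ and $q\in U$ is concentrated on the diagonal $\{x=y\}$.
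\end{lemma}

\begin{proof}
We first prove the conclusion for every analytic $g\in\cA(K,U,W)$. We may assume that $\nu\neq0$.

\medskip\noindent\emph{Step 1: the transform.}
Choose an open neighbourhood $\Omega$ of $K$ such that the pairs in $\overline U\times\Omega$ are regular and satisfy \eqref{eq:admissible}.
Let $\cN=\Omega\times\Omega$, and let $\cP$ be the set of triples
\begin{equation*}
(q,v,w)=\big(q,\theta_q(x),\theta_q(y)\big),\qquad q\in U,\quad x,y\in\Omega.
\end{equation*}
Since $\theta_q$ is a submersion into the unit sphere of $T_qM$, the set $\cP$ is open in the bundle of pairs of unit vectors over $U$.
It has dimension $3n-2$.
Let $\cZ\subset\cP\times\cN$ be the graph defined by $v=\theta_q(x)$ and $w=\theta_q(y)$.
It is an analytic copy of $U\times\cN$, of dimension $3n$, and both projections are submersions.
Condition \eqref{eq:dims} holds because $n\ge2$.
All three manifolds are orientable, since $\log_q$ identifies $\Omega$ with an open subset of $\RR^n$.

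Take $\kappa=d(q,x)\,d(q,y)$ and the product volume form on $U\times\cN$.
The distribution $R\nu$ acts on a test function $b$ by
\begin{equation*}
b\mapsto\int_U\int b\big(q,\theta_q(x),\theta_q(y)\big)\,d(q,x)\,d(q,y)\;d\nu(x,y)\,dq.
\end{equation*}
If $b$ is supported in $\{v\ne w\}$, then for each $q$ the inner integrand is $\Psi_q$ for some $\Psi\in\cH$.
Hence $R\nu=0$ on $\{v\ne w\}$.

\medskip\noindent\emph{Step 2: the Bolker condition.}
Using the Levi-Civita connection, write a tangent vector to $\cP$ as $(\dot q,\dot v,\dot w)$, with $\dot v\perp v$ and $\dot w\perp w$.
The tangent space of $\cZ$ is given by
\begin{equation*}
\dot v=H_q(x)\dot q+d_x\theta_q\,\dot x,\qquad \dot w=H_q(y)\dot q+d_y\theta_q\,\dot y.
\end{equation*}
The points of $C$ therefore have
\begin{equation*}
\zeta=\big(-H_q(x)\xi-H_q(y)\xi',\ \xi,\ \xi'\big),\qquad
\eta=\big((d_x\theta_q)^*\xi,\ (d_y\theta_q)^*\xi'\big),
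\end{equation*}
where $\xi\perp v$ and $\xi'\perp w$ are not both zero.
Write $x=\exp_q(-rv)$ and $y=\exp_q(-r'w)$, with $r=d(q,x)$ and $r'=d(q,y)$.
Then $(q,v,w,\xi,\xi',r,r')$ parametrise $C$, and $\pi_L$ retains the first five entries.
So the Bolker condition holds provided that, with these five entries fixed,
\begin{equation*}
F(r,r')=H_q(x)\xi+H_q(y)\xi'
\end{equation*}
is an injective immersion.

Suppose that $v\ne\pm w$, and choose the nonzero vectors
\begin{equation}\label{eq:xi}
\xi=w-\inprod vw v,\qquad \xi'=v-\inprod vw w.
\end{equation}
The Hessians are symmetric, with $H_q(x)v=0$ and $H_q(y)w=0$. Therefore
\begin{equation*}
\inprod{F(r,r')}{w}=\inprod{H_q(x)\xi}{\xi},\qquad
\inprod{F(r,r')}{v}=\inprod{H_q(y)\xi'}{\xi'}.
\end{equation*}
The first expression depends only on $r$ and the second only on $r'$.
Both have strictly negative derivatives up to the cut distance, by Lemma \ref{lem:hessian}.
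Thus the Bolker condition holds for the choice \eqref{eq:xi}.
For this choice, $\eta$ is nonzero and is the differential of
\begin{equation*}
c_q(x,y)=\inprod{\theta_q(x)}{\theta_q(y)},
\end{equation*}
the cosine of the angle that $x$ and $y$ subtend at $q$.

\medskip\noindent\emph{Step 3: the largest angle.}
Fix $q\in U$, and let $(x,y)$ minimise $c_q$ over $\supp\nu$.
By \eqref{eq:admissible}, $\theta_q(x)\ne-\theta_q(y)$.
Suppose that $\theta_q(x)\ne\theta_q(y)$.
Near $(x,y)$, the level set of $c_q$ is then a smooth hypersurface with conormal $\eta$, and $\nu$ vanishes on one side of it.
By Steps 1 and 2 and Theorem \ref{thm:mst}, $\nu=0$ near $(x,y)$, which is a contradiction.
The minimum is therefore $1$.

It follows that every $(x,y)\in\supp\nu$ satisfies $\theta_q(x)=\theta_q(y)$ for all $q\in U$.
Differentiating in $q$ gives $H_q(x)=H_q(y)$.
Lemma \ref{lem:hessian} then gives $d(q,x)=d(q,y)$, and so $x=y$.

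\medskip\noindent\emph{Step 4: generic metrics.}
Let $f_1,f_2,\dots$ be dense in the space of continuous functions on $K\times K$ that vanish on the diagonal.
For $j,m\in\mathbb N$, the condition
\begin{equation*}
\dist\big(f_j,\ \operatorname{span}\{\Psi^g_q:\Psi\in\cH,\ q\in U\}\big)<1/m
\end{equation*}
defines an open subset of $\cA(K,U,W)$.
By Step 3 and the Hahn--Banach theorem, it holds for all analytic metrics, so this subset is dense.
If $g$ satisfies all these conditions, then a measure as in the statement annihilates every $f_j$ and is concentrated on the diagonal.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $M$ be a compact connected manifold without boundary, of dimension $n\ge2$.
There is a residual set $\MM_*\subset\MM$ such that every $g\in\MM_*$ has the following property.
Let $X$ and $Y$ be random variables with values in a compact set $S\subset M$, and let $p\in\cD_0(S)$.
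In particular, $S$ may be any compact subset of a convex ball and $p$ any point of that ball. Then:
\begin{enumerate}
\item[(i)] $X$ and $Y$ are independent if and only if $q\mapsto\Sigma_q(X,Y)$ vanishes to infinite order at $p$.
\item[(ii)] All derivatives of positive order of $q\mapsto\Rcov_q(X,Y)$ vanish at $p$ if and only if
\begin{equation*}
P_{(X,Y)}+P_{(Y,X)}=P_X\otimes P_Y+P_Y\otimes P_X.
\end{equation*}
In that case $\Rcov(X,Y)=0$ on $\cD(S)$.
\item[(iii)] More generally, if a measure $\nu$ on $S\times S$ has zero marginals and $\Sigma(\nu)$ vanishes to infinite order at $p$, then $\nu=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:continuation}, \ref{lem:directions} and \ref{lem:support}, for all $K$, $U$ and $W$, are countably many generic statements.
Let $\MM_*$ be the residual set obtained by combining them as in Section \ref{sec:generic}.
Fix $g\in\MM_*$ and a measure $\nu$ on $S\times S$ with zero marginals.
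Let $D$ be the component of $\cD(S)$ that contains $p$.

Suppose that $\Sigma(\nu)$ vanishes to infinite order at $p$.
The set of points of $D$ at which it does so is closed in $D$.
Given such a point $p'$, we can choose $U\ni p'$ and $K\supset S$ with $g\in\cA(K,U)$.
Lemma \ref{lem:continuation}, applied to the functions $\alpha_i\beta_j$, shows that $\Sigma(\nu)=0$ on $U$.
The set is therefore also open, and $\Sigma(\nu)=0$ on $D$.

The component $D$ contains a viewpoint $q$ of $S$.
In a chart around $q$, some covector $\omega$ satisfies $G_q(\alpha_q(x),\omega)>0$ for all $x\in S$.
By compactness there are $U\ni q$, $K\supset S$ and $W\ni\omega$ with $U\subset D$ and $g\in\cA(K,U,W)$.
Lemmas \ref{lem:directions}(a) and \ref{lem:support} show that $\nu$ is concentrated on the diagonal.
A measure on the diagonal is determined by its first marginal, so $\nu=0$.
This proves (iii).
Taking $\nu=P_{(X,Y)}-P_X\otimes P_Y$ gives the non-trivial implication in (i).

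For (ii), take the same $\nu$ and suppose that all derivatives of positive order of $\tr\Sigma(\nu)$ vanish at $p$.
The same open and closed argument, applied to $G(\alpha,\beta)$, shows that $\tr\Sigma(\nu)$ is constant on $D$.
By Lemmas \ref{lem:directions}(b) and \ref{lem:support}, $\nu+\nu^T$ is concentrated on the diagonal.
Its marginals vanish, so $\nu+\nu^T=0$, which is the stated identity.
The converse and the last assertion of (ii) follow from $2\tr\Sigma(\nu)=\tr\Sigma(\nu+\nu^T)$.
\end{proof}

The theorem also holds within the conformal class of any analytic metric $g_0$, that is, for $e^\phi g_0$ with $\phi$ in a residual subset of $C^\infty(M)$.
Indeed, analytic functions $\phi$ are dense, and the metrics $g_\eps$ of Lemma \ref{lem:refraction} are conformal to $g$ and can be smoothed within the class.
No other approximation of the metric was used.

Since $\Rcov$ is symmetric in $X$ and $Y$, it cannot detect more than part (ii) describes.
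In two common situations this already amounts to independence.

\begin{corollary}\label{cor:scalar}
In the setting of Theorem \ref{thm:main}, suppose that $(X,Y)$ is exchangeable or that $P_X$ and $P_Y$ are mutually singular.
Then $X$ and $Y$ are independent if and only if $\Rcov_q(X,Y)$ is constant for $q$ near $p$.
\end{corollary}

\begin{proof}
Let $\nu=P_{(X,Y)}-P_X\otimes P_Y$. By part (ii), we need only show that $\nu+\nu^T=0$ forces $\nu=0$.
In the first case $\nu=\nu^T$.
In the second, there is a Borel set $A$ such that $\nu$ is concentrated on $A\times A^c$ and $\nu^T$ on $A^c\times A$.
\end{proof}

Let $\mathcal F_X(q)=E[d^2(q,X)]$ be the Fr\'echet function of $X$.
In Euclidean space it records only the mean and the total variance.
For generic metrics, second moments determine the whole distribution.

\begin{corollary}\label{cor:law}
Let $g\in\MM_*$, let $S$ be compact and let $p\in\cD_0(S)$.
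Among $S$-valued random variables, the Taylor series of $\mathcal F_X$ at $p$ determines the law of $X$.
The Taylor series at $p$ of $\mathcal F_X$, $\mathcal F_Y$ and $\Sigma(X,Y)$ together determine the joint law of $(X,Y)$.
\end{corollary}

\begin{proof}
Suppose that $\mathcal F_X$ and $\mathcal F_{X'}$ have the same Taylor series at $p$, and put $\mu=P_X-P_{X'}$.
The vector field $m(q)=\int\log_qx\,d\mu(x)$ equals $-\frac12\nabla(\mathcal F_X-\mathcal F_{X'})$, so it vanishes to infinite order at $p$.
The measure $\mu\otimes\mu$ has zero marginals, and $\Sigma(\mu\otimes\mu)=m\otimes m$.
Theorem \ref{thm:main}(iii) gives $\mu=0$.

If $(X,Y)$ and $(X',Y')$ share all three series, their marginal laws therefore agree.
Then $\nu=P_{(X,Y)}-P_{(X',Y')}$ has zero marginals and $\Sigma(\nu)=\Sigma(X,Y)-\Sigma(X',Y')$.
Applying part (iii) again gives $\nu=0$.
\end{proof}

\section{Applications and examples}

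\subsection{Testing independence from a paired sample}

Let $(X_k,Y_k)$, $k=1,\dots,N$, be independent copies of $(X,Y)$.
Let $\widehat\Sigma_q$ be the estimator of \cite{ap}, which is \eqref{eq:def} evaluated at the empirical distribution.
Fix a non-empty open set $O\subset\cD_0(S)$, for example any open subset of a convex ball known to contain the supports.
Define
\begin{equation*}
T_N=\int_O\big\|\widehat\Sigma_q\big\|^2\,dV(q),
\end{equation*}
where the norm is the Frobenius norm in an orthonormal basis.
For a permutation $\pi$, let $T_N^\pi$ be the same statistic for the pairs $(X_k,Y_{\pi(k)})$.
The permutation $p$-value $\Pi_N$ is the fraction of permutations with $T_N^\pi\ge T_N$.

\begin{proposition}
In the setting of Theorem \ref{thm:main}, if $X$ and $Y$ are independent, then $P(\Pi_N\le a)\le a$ for all $a\in(0,1)$.
If they are dependent, then $\Pi_N\to0$ almost surely.
\end{proposition}

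\begin{proof}
The first statement is the usual validity of a permutation test.
For the second, the strong law of large numbers, Fubini's theorem and bounded convergence give $T_N\to\int_O\norm{\Sigma_q(X,Y)}^2dV$ almost surely.
The limit is positive by Theorem \ref{thm:main}(i).

If $\sum a_k=\sum b_k=0$, the average over $\pi$ of $(\sum_ka_kb_{\pi(k)})^2$ equals $(\sum a_k^2)(\sum b_k^2)/(N-1)$.
Applying this to the coordinates of the centred logarithms shows that the average of $T_N^\pi$ is at most $\operatorname{Vol}(O)\operatorname{diam}(M)^4/(N-1)$.
Markov's inequality then gives
\begin{equation*}
\Pi_N\le\frac{\operatorname{Vol}(O)\operatorname{diam}(M)^4}{(N-1)\,T_N}\overset{a.s.}{\longrightarrow}0.\qedhere
\end{equation*}
\end{proof}

\subsection{Counterexamples on $\mathbb S^n$ and $SO(3)$}

Flat metrics do not belong to $\MM_*$, because in a small ball \eqref{eq:def} is the ordinary cross-covariance.
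Nonzero curvature is not sufficient either.

\begin{proposition}\label{prop:sphere}
Let $M$ be a round sphere $\mathbb S^n$, or $SO(3)$ with a bi-invariant metric.
Every sufficiently small ball $\cB$ supports dependent random variables $X$ and $Y$, with a smooth joint density, such that $\Sigma_q(X,Y)=0$ for all $q\in\cB$.
\end{proposition}

\begin{proof}
Up to scale, $SO(3)$ is locally isometric to $\mathbb S^3$, so we need only treat the unit sphere in $\RR^{n+1}$.
There
\begin{equation*}
\log_qx=h(q\cdot x)\big(x-(q\cdot x)q\big),\qquad h(t)=\frac{\arccos t}{\sqrt{1-t^2}},\qquad h'(t)=\frac{t\,h(t)-1}{1-t^2}.
\end{equation*}
Put $F(q,x,y)=\log_qx\,(\log_qy)^T$.
Use analytic coordinates on $\cB$, and let $q$ range over a non-empty open set $Q$ disjoint from $\pm\overline\cB$.

Fix $x,y\in\cB$ and consider the derivatives $\partial_x^I\partial_y^JF$ with $1\le|I|,|J|\le k$.
By the formula for $h'$, each of their entries, as a function of $q$, has the form
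\begin{equation*}
\frac{P_0(q)+P_1(q)h(q\cdot x)+P_2(q)h(q\cdot y)+P_3(q)h(q\cdot x)h(q\cdot y)}{\big(1-(q\cdot x)^2\big)^k\big(1-(q\cdot y)^2\big)^k},
\end{equation*}
where the $P_i$ are polynomials of degree at most $4k+4$.
On $\mathbb S^n$ such functions form a space of dimension $O(k^n)$, whereas the number of pairs $(I,J)$ is of order $k^{2n}$.
For a large fixed $k$, the linear map
\begin{equation*}
(c_{IJ})\mapsto\sum c_{IJ}\,\partial_x^I\partial_y^JF(\cdot,x,y)
\end{equation*}
thus has a nonzero kernel for every $(x,y)$.

Choose a point $(x_0,y_0)$ at which its rank takes the maximal value $m$.
Choose $m$ functionals, each evaluating one entry at one point of $Q$, whose composition with the map has rank $m$ there.
Near $(x_0,y_0)$ this composition is a smooth matrix of constant rank $m$ with the same kernel as the map.
The kernels therefore admit a smooth nowhere vanishing local section.
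This gives a nonzero differential operator $L=\sum c_{IJ}(x,y)\partial_x^I\partial_y^J$ with $LF=0$ near $(x_0,y_0)$, for all $q\in Q$.

Let $L^*$ be its formal adjoint in the coordinates.
Take a test function $\varphi$ supported near $(x_0,y_0)$ with $f=L^*\varphi\ne0$, and put $\nu=f\,dx\,dy$.
The marginals of $\nu$ vanish because $|I|,|J|\ge1$.
Integration by parts gives $\Sigma(\nu)=0$ on $Q$.
By analyticity, $\Sigma(\nu)=0$ on the connected complement of $-\overline\cB$, which contains $\cB$.

Finally, let $u$ be a smooth probability density, compactly supported in $\cB$, with $u(x)u(y)>0$ on $\supp f$.
For small $\eps>0$, the density $u(x)u(y)+\eps f(x,y)$ has the required properties.
\end{proof}

By the remark after Theorem \ref{thm:main}, an arbitrarily small conformal change of either metric removes all such examples at once.

\section{Conclusions and future directions}

For a generic metric and data in a convex ball, the Riemannian cross-covariance is a complete description of dependence once it is regarded as a function of the reference point.
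Its trace describes exactly the symmetric part of the dependence.
For these metrics, this answers the question of \cite{ap} on what can be learnt by moving the reference point.

The result has three limitations.
First, $\MM_*$ comes from a category argument, and we have no curvature criterion that decides whether a given metric has the stated property.
Proposition \ref{prop:sphere} shows that such a criterion must exclude the most familiar sample spaces.
Second, the argument gives no lower bound on the size of $\Sigma(X,Y)$ under dependence, and therefore no rate for the power of the test.
Close to a flat or round metric, some alternatives necessarily produce a very small signal.
Third, we use a viewpoint in the component of the reference point.
Convex balls always provide one, but we do not know whether Theorem \ref{thm:main} holds on all of $\cD(S)$ for more widely spread distributions.

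\appendix
\section{Additional proofs}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:stability}}
\begin{proof}
By the theory of ordinary differential equations, $\mathcal E_g(q,v)=(q,\exp^g_qv)$ is a $C^1$ map that depends continuously on $g\in\MM^3$, in the $C^1$ topology on compact sets.
Let $(q_0,x_0)$ be regular for $g_0$, with logarithm $v_0$.
The differential of $\mathcal E_{g_0}$ at $(q_0,v_0)$ is invertible.
So there is a neighbourhood $\mathcal V$ of $(q_0,v_0)$ on which $\mathcal E_g$ is a diffeomorphism onto its image for all $g$ near $g_0$.

Let $(g_j,q_j,x_j)\to(g_0,q_0,x_0)$, and let $v_j$ be the initial velocity of any $g_j$-minimising geodesic from $q_j$ to $x_j$.
These vectors are bounded, and each limit point gives a $g_0$-minimising geodesic from $q_0$ to $x_0$.
Hence $v_j\to v_0$.
For triples near $(g_0,q_0,x_0)$, all minimising velocities therefore lie in $\mathcal V$.
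It follows that the pair is regular and that its logarithm is given by $(\mathcal E_g|_{\mathcal V})^{-1}$.
All the assertions now follow from the inverse function theorem, since $\mathcal E_g$ is smooth or analytic when $g$ is, and its derivatives depend continuously on $g\in\MM$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hessian}}
\begin{proof}
Let $J_r$ be the Jacobi field along $s\mapsto\exp_q(-sv)$ with $J_r(0)=\xi$ and $J_r(r)=0$.
By the second variation formula, the function in the lemma equals $-\inprod{J_r'(0)}{\xi}$.
The field $I=\partial_rJ_r$ is a Jacobi field with $I(0)=0$ and $I(r)=-J_r'(r)$.
The quantity $\inprod{I'}{J_r}-\inprod{I}{J_r'}$ does not depend on $s$.
Evaluating it at $0$ and at $r$ gives $\inprod{I'(0)}{\xi}=\norm{J_r'(r)}^2$.
The derivative in question is thus $-\norm{J_r'(r)}^2$.
It is negative because $J_r$ is a nonzero Jacobi field that vanishes at $r$.
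\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}
\begin{proof}
Any two points of $\cB=\cB_o(r)$ are at distance less than $\inj(M)$, so $\cB$ is a connected subset of $\cD(S)$.
Choose $q\in\cB$ with $d(o,q)>\max_{x\in S}d(o,x)$.
Convexity along the geodesic from $q$ to $x\in S$ gives
\begin{equation*}
d^2(o,x)\ge d^2(o,q)-2\inprod{\log_qo}{\log_qx}.
\end{equation*}
Hence $\inprod{\log_qo}{\log_qx}>0$ for all $x\in S$, and $q$ is a viewpoint.
\end{proof}

\end{document}
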